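\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\HH}{\mathbb H}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\kk}{\mathsf k}
\newcommand{\ul}{\underline{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Kernel EDMD-based MPC without a fill-distance condition]{Kernel EDMD-based MPC with closed-loop sampling: stability without a fill-distance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stability guarantees for model predictive control (MPC) with kernel extended dynamic mode decomposition require dense, exciting data. We remove this requirement by adding a slack to the prediction and sampling in closed loop. For noise-free, control-affine Sobolev dynamics that are cost controllable with a constraint margin, the relaxed Lyapunov inequality fails a bounded number of times, whatever the initial data. Only these steps can violate state constraints or force a reset, and for one class of plants the bound has optimal order in the margin. Without resets, the origin is locally exponentially stable. Stability holds on the whole state set if that set is strictly invariant and cost controllability holds throughout it.
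\end{abstract}

\maketitle

\section{Introduction}

\noindent Extended dynamic mode decomposition (EDMD; \cite{WKR15}) turns samples of a nonlinear system into an approximation of its Koopman operator. In kernel EDMD (kEDMD), the samples also determine the dictionary, and interpolation theory provides pointwise error bounds. Such bounds were obtained in \cite{KPSSW25} for autonomous systems and in \cite{BPSW25} for control-affine ones. They are expressed through the fill distance of the sampling sites and need exciting inputs at every site, see also \cite{Schmitz25}.

On this basis, Bold, Schaller, Schimperna and Worthmann \cite[Theorem~3]{BSSW25} treat model predictive control (MPC) without terminal conditions. They obtain practical asymptotic stability if the plant is cost controllable, the horizon~$N$ has a positive suboptimality index~$\alpha_N$, and the fill distance is small. The conclusion was strengthened to asymptotic stability in \cite{SWSBM25}. Further work covers terminal conditions with state constraints \cite{SBKWM25}, input/output models \cite{BSWK26}, and exponential stability with error thresholds that are uniform in the horizon \cite{MWPNG26}. In each of these results, the model has to be accurate on the entire operating region before the loop is closed.

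We remove this hypothesis and keep the horizon condition $\alpha_N>0$. The plant is noise-free, control-affine, of the Sobolev regularity given by a Wendland kernel of degree~$k\ge1$, and cost controllable with a margin $\delta$ to the state constraints. The controller is changed in two ways. Predictions may deviate from the surrogate by a multiple of the power function, and the data or the parameters are updated whenever the relaxed Lyapunov inequality fails. As in \cite{BSSW25}, the optimal control problems are solved globally. We prove the following.
\begin{itemize}
\item For any initial data, even if only the equilibrium is known, the number of failures is bounded over the whole life of the controller. A failure may violate the state constraints and may force a reset of the plant. Between resets the state decays exponentially, and near the origin neither violations nor forced resets occur (Theorem~\ref{thm:main}).
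\item If the plant maps the state set into its interior, one fixed controller achieves exponential decay of state and input on that set if and only if the plant is cost controllable there (Corollary~\ref{cor:universal}).
\item Given a bound on the norm of the plant, and with all other constants fixed, there are $O(\delta^{-n/(k+1/2)})$ failures in state dimension~$n$. For a class of plants with $n$ inputs, no controller has fewer constraint violations, up to a constant factor (Theorem~\ref{thm:lower}).
\item With sufficiently rich offline data, no slack and no update is needed. A proportional error of order~$\theta$ is certified by $O(\theta^{-n/(k+1/2)})$ samples, whereas the fill-distance estimate calls for order $\theta^{-n/(k-1/2)}$ (Corollary~\ref{cor:offline}).
\end{itemize}

Several ingredients are borrowed. The slack is the optimistic virtual input of \cite{MLJA15,CBK20}; regret bounds for optimistic kernel-based control are given in \cite{CBK20,KKLOS20}. Sampling triggered by model uncertainty is used in \cite{UH20} for feedback-linearizable plants. Checking the relaxed Lyapunov inequality at runtime goes back to \cite{GP09}, and switching controllers after a failed Lyapunov test to \cite{FB86}. Finite mistake bounds appear in \cite{HLDY21}, where a robust controller is available for every candidate model, and adaptive MPC for parametric models is analyzed in \cite{K26}. Here the model class is infinite-dimensional, and only the true plant is assumed to be stabilizable.

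\medskip
\noindent\textbf{Notation}. We write $\|\cdot\|$ for Euclidean, Hilbert-space and operator norms, and $[a:b]=\mathbb Z\cap[a,b]$. The closed ball with center $x$ and radius $r$ is $\B_r(x)$, and $\B_r=\B_r(0)$. Further, $\X\ominus\B_r=\{x:\B_r(x)\subseteq\X\}$ and $\inf\emptyset=\infty$.

\section{Kernel EDMD and Control}\label{sec:kedmd}

\noindent Let $\Omega\subset\R^n$ be a bounded Lipschitz domain. Let $\X\subset\Omega$ and $\U\subset\R^m$ be compact with $0\in\operatorname{int}\X$ and $0\in\U$. The unknown plant is
\begin{equation}\label{eq:plant}
x^+=F(x,u)=g_0(x)+G(x)u .
\end{equation}
We abbreviate $z=(x,u)$ and $\bar z=\max_{z\in\X\times\U}\|z\|$, and we fix $\bar\delta>0$ with $\B_{2\bar\delta}\subseteq\X$.

\medskip
\noindent\textbf{Wendland kernels}. Let $\kk$ be the Wendland kernel on $\R^n$ of smoothness degree $k\ge1$, let $\kk_x=\kk(x,\cdot)$, and set
\[
p=k+\tfrac12,\qquad \sigma=p+\tfrac n2 .
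\]
The reproducing kernel Hilbert space $\HH$ of $\kk$ equals $H^\sigma(\R^n)$ with equivalent norms \cite[Theorem~10.35]{Wen04}. By Sobolev's theorem, it embeds continuously into the H\"older space $C_b^{k,1/2}(\R^n)$. Hence $x\mapsto\kk_x$ is Lipschitz continuous, and for $|\gamma|\le k$ the functional $f\mapsto\partial^\gamma f(y)$ has a representer $\kk_y^\gamma\in\HH$. Taylor's formula, applied to all $f$ in the unit ball of $\HH$, gives
\begin{equation}\label{eq:taylor}
\Big\|\kk_x-\sum_{|\gamma|\le d}\frac{(x-y)^\gamma}{\gamma!}\,\kk_y^\gamma\Big\|\le C\|x-y\|^{d+1/2},\qquad x,y\in\R^n,\ d\in\{1,k\}.
\end{equation}

\begin{assumption}[Regularity]\label{a:reg}
The entries of $g_0$ and $G$ belong to $H^\sigma(\Omega)$, and $g_0(0)=0$.
\end{assumption}

The smoothness $C_b^{\lceil\sigma\rceil}$ used in \cite{BSSW25} implies this regularity. We fix extensions of all entries to elements of~$\HH$.

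\medskip
\noindent\textbf{Kernel EDMD for arbitrary data}. Consider the feature map
\[
\varphi(z)=(\kk_x,u_1\kk_x,\dots,u_m\kk_x)\in\HH^{m+1},\qquad
\langle\varphi(z),\varphi(z')\rangle=\kk(x,x')(1+u^\top u').
\]
Product kernels of this kind are used for Koopman models in \cite{Bev26}. The map $\varphi$ has a Lipschitz constant $L\ge1$ on $\R^n\times\U$ that depends only on $\kk$ and $\U$. By the reproducing property, $F=A\varphi$ for a bounded linear operator $A:\HH^{m+1}\to\R^n$. We put $\Gamma=\|A\|$.

A \emph{data set} is a finite set $\D=\{z_1,\dots,z_d\}\subset\Omega\times\U$ with $0\in\D$, together with the successors $x_i^+=F(z_i)$. The choice $\D=\{0\}$ requires no measurement. Let $\Pi_\D$ be the orthogonal projection onto $\operatorname{span}\varphi(\D)$. The \emph{surrogate} and the \emph{power function} are
\[
F_\D(z)=A\Pi_\D\varphi(z),\qquad P_\D(z)=\|(I-\Pi_\D)\varphi(z)\| .
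\]
Both can be computed from the data. With $\mathsf K=(\langle\varphi(z_i),\varphi(z_j)\rangle)_{i,j}$ and $\mathbf k(z)=(\langle\varphi(z_i),\varphi(z)\rangle)_i$,
\[
F_\D(z)=[x_1^+\mid\dots\mid x_d^+]\,\mathsf K^\dagger\mathbf k(z),\qquad
P_\D(z)^2=\|\varphi(z)\|^2-\mathbf k(z)^\top\mathsf K^\dagger\mathbf k(z).
\]
Thus $F_\D$ is the kEDMD prediction of the coordinate observables.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{a:reg} hold. For every data set $\D$, we have $F_\D(0)=0$, $P_\D(0)=0$ and
\[
\|F(z)-F_\D(z)\|\le\Gamma P_\D(z),\qquad z\in\R^n\times\U .
\]
The maps $F$ and $F_\D$ are $\Gamma L$-Lipschitz, $P_\D$ is $L$-Lipschitz, and $P_{\D'}\le P_\D$ if $\D\subseteq\D'$.
\end{lemma}

\begin{proof}
We have $\Pi_\D\varphi(0)=\varphi(0)$ and $F-F_\D=A(I-\Pi_\D)\varphi$. Orthogonal projections have norm at most one, and the distance to a subspace cannot increase when the subspace grows.
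\end{proof}

\begin{remark}[Clustered data]\label{rem:cluster}
Suppose that the sampled states form a set $\mathcal X\ni0$ and that $m+1$ affinely independent inputs are applied at each of them. Then $\operatorname{span}\varphi(\D)=(\operatorname{span}\{\kk_x:x\in\mathcal X\})^{m+1}$, so $F_\D$ arises from kernel interpolation of $g_0$ and $G$ on $\mathcal X$. This is the surrogate of \cite{BSSW25} with cluster radius zero, except that we evaluate the coordinate observables exactly instead of interpolating them first. For small fill distance $h$, the estimate behind \cite[Theorem~2]{BSSW25} reads $P_\D(z)\le Ch^{k-1/2}\|x\|$. To obtain $P_\D(z)\le\theta\|z\|$ from it, one needs order $\theta^{-n/(k-1/2)}$ samples.
\end{remark}

The next theorem takes the place of the fill-distance estimate. It limits how often the inequality $P_\D(z)\le\theta\|z\|$ can fail along \emph{any} sampling sequence. This generality matters because our samples will be chosen by the closed loop. The quantity is a weighted version of the eluder dimension of \cite{RVR13}. Comparing determinants with Kolmogorov widths is an idea from the analysis of greedy algorithms \cite{DPW13,SH17}.

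\begin{theorem}[Number of informative samples]\label{thm:count}
There are constants $C_*,c_*>0$, depending only on $\kk$, $\X$ and $\U$, with the following property. Let $\theta\in(0,1]$, and let $z_1,\dots,z_D\in\X\times\U$ satisfy
\begin{equation}\label{eq:informative}
P_{\{0,z_1,\dots,z_{i-1}\}}(z_i)>\theta\|z_i\|,\qquad i\in[1:D].
\end{equation}
Then $D\le C_*\theta^{-n/p}$. If, in addition, $\|z_i\|\le c_*\theta^2$ for all $i$, then $D\le(n+m)\log_2(4L/\theta)$.
\end{theorem}

\begin{proof}
Let $D\ge1$. By \eqref{eq:informative}, no $z_i$ is zero. The vectors $\psi_i=(\varphi(z_i)-\varphi(0))/\|z_i\|$ have norm at most $L$, and each has distance greater than $\theta$ from the span of its predecessors. Let $s_1\ge\dots\ge s_D$ be the singular values of the operator $\R^D\to\HH^{m+1}$ with columns $\psi_i$. Gram--Schmidt orthogonalization gives
\begin{equation}\label{eq:det}
s_1\cdots s_D>\theta^D .
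\end{equation}
If all $\psi_i$ lie within distance $\omega$ of a subspace of dimension at most $q$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\sum\nolimits_{j>q}s_j^2\le D\omega^2 .
\end{equation}

\emph{Step 1: a graded net.} Let $\eta\in(0,1]$ and $r_j=2^{-j}\bar z$ for $j\in\N_0$. For each $j$ with $r_j^{p-1}>\eta$, the number $\rho_j=(\eta r_j/2)^{1/p}$ is smaller than $r_j$. We can therefore cover $\B_{r_j}$ by at most $(3r_j/\rho_j)^n$ balls of radius $\rho_j$. Let $Y$ consist of all their centers and the origin. Since $p>1$,
\[
|Y|\le1+3^n(2/\eta)^{n/p}\sum\nolimits_{j\ge0}r_j^{\,n(1-1/p)}\le C\eta^{-n/p}.
\]
Every $x\in\X$ has some $y\in Y$ with $\|x-y\|^p\le\eta\|x\|$. Indeed, if $r_j/2<\|x\|\le r_j$, take a center of the $j$-th covering when $r_j^{p-1}>\eta$, and $y=0$ otherwise.

Put $E=(\operatorname{span}\{\kk_y^\gamma:y\in Y,\ |\gamma|\le k\})^{m+1}$. Then $\varphi(0)\in E$ and $\dim E\le C_1\eta^{-n/p}$. By \eqref{eq:taylor} with $d=k$,
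\[
\operatorname{dist}(\varphi(z),E)\le C\eta\|x\|\sqrt{1+\|u\|^2},
\]
so $\operatorname{dist}(\psi_i,E)\le C_2\eta$. For an integer $q\ge C_1$ choose $\eta=(C_1/q)^{p/n}$, and for $q<C_1$ use the subspace $\{0\}$. It follows that \eqref{eq:EY} holds for every $q\in\N_0$ with $\omega=C_3(q+1)^{-p/n}$.

\emph{Step 2: the first bound.} For $j\in[1:D]$, take $q=\lfloor j/2\rfloor$. The sum in \eqref{eq:EY} is at least $(j-q)s_j^2$, and both $j-q$ and $q+1$ are at least $j/2$. Hence
\[
s_j\le C_3\sqrt D\,(j/2)^{-1/2-p/n}.
\]
Multiply these inequalities, and use \eqref{eq:det} and $D!\ge(D/\mathrm e)^D$. This yields $\theta<C_3(2\mathrm e)^{1/2+p/n}D^{-p/n}$, which is the first claim.

\emph{Step 3: the second bound.} Let $q=n+m$. Let $E_0$ be spanned by the $n$ vectors $(\kk_0^\gamma,0,\dots,0)$ with $|\gamma|=1$ and by the $m$ vectors that have $\kk_0$ in one of the last $m$ slots and zeros elsewhere. For $\|z\|\le1$, inequality \eqref{eq:taylor} with $d=1$ gives
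\[
\operatorname{dist}(\varphi(z)-\varphi(0),E_0)\le C\|x\|^{3/2}+\|u\|\,\|\kk_x-\kk_0\|\le C_4\|z\|^{3/2}.
\]
With $c_*=\min\{1,(4C_4)^{-2}\}$, we thus have \eqref{eq:EY} with $\omega=\theta/4$. The claim is trivial if $D\le q$. Otherwise, apply the inequality of arithmetic and geometric means separately to $j\le q$ and $j>q$. Since $\sum_js_j^2\le DL^2$,
\[
\theta^{2D}<\Big(\frac{DL^2}{q}\Big)^{q}\Big(\frac{D(\theta/4)^2}{D-q}\Big)^{D-q}\le2^DL^{2q}(\theta/4)^{2(D-q)} .
\]
The last step uses $a^{-a}(1-a)^{-(1-a)}\le2$ for $a=q/D$. Thus $8^D<(4L/\theta)^{2q}$, which implies the second claim.
\end{proof}

\section{MPC via kernel EDMD}\label{sec:mpc}

\noindent The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with symmetric positive definite $Q$ and $R$. Let $\ell^*(x)=x^\top Qx$, and let $\ul$ be the smallest eigenvalue of $\operatorname{diag}(Q,R)$. The controller uses a \emph{parameter tuple} $(N,\varepsilon,\beta,\theta)$. It consists of a horizon $N\ge2$, a tightening $\varepsilon>0$ with $N\varepsilon\le\bar\delta$, a slack factor $\beta\ge0$, and a sampling threshold $\theta\in(0,1]$.

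\begin{definition}\label{def:plan}
A \emph{plan} of length $N$ from $x$ consists of inputs $u_0,\dots,u_{N-1}\in\U$ and states $y_0=x,y_1,\dots,y_N$ with
\begin{equation}\label{eq:slack}
\|y_{i+1}-F_\D(y_i,u_i)\|\le\beta P_\D(y_i,u_i),\qquad i\in[0:N-1].
\end{equation}
It is \emph{admissible} if $y_i\in\X\ominus\B_{i\varepsilon}$ for all $i\in[0:N]$.
\end{definition}

The optimal control problem and its value are
\begin{equation}\label{eq:OCP}\tag{OCP}
W(x)=\inf\Big\{\sum\nolimits_{i=0}^{N-1}\ell(y_i,u_i):\ \text{admissible plans of length $N$ from }x\Big\}.
\end{equation}
By compactness and continuity, the infimum is attained when it is finite. Outside $\X$ we have $W=\infty$. For $\beta=0$, \eqref{eq:OCP} is the problem of \cite{BSSW25} with the surrogate $F_\D$.

A \emph{schedule} is a sequence of parameter tuples $(N_j,\varepsilon_j,\beta_j,\theta_j)_{j\in\N_0}$ in which $\theta_j$ is nonincreasing. It allows the controller to work without knowing the constants of the plant. In Algorithm~\ref{alg}, $W$ always refers to the current data set and the current tuple, and any optimal plan may be selected.

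\begin{algorithm}[htb]
\caption{kEDMD-MPC with closed-loop sampling}\label{alg}
\raggedright
\emph{Input:} $\alpha\in(0,1)$, level $c\in(0,\infty]$, set $S\subseteq\X$ of initial states, schedule, data set $\D$.\\[1mm]
\emph{Initialization:} $j=0$, $t=0$, $x(0)\in S$.
\begin{enumerate}[(1)]
\item While $W(x(t))\ge c$, increase $j$ by one.
\item Solve \eqref{eq:OCP} at $x(t)$ and apply the first input $u(t)$. Put $z(t)=(x(t),u(t))$ and measure $x^+(t)=F(z(t))$.
\item The step is \emph{regular} if
\begin{equation}\label{eq:RLI}
W(x^+(t))\le W(x(t))-\alpha\,\ell(z(t)).
\end{equation}
Otherwise it is a \emph{learning step}. In a learning step, add $z(t)$ to $\D$ if $P_\D(z(t))>\theta_j\|z(t)\|$, and increase $j$ by one if not.
\item Continue with $x(t+1)=x^+(t)$, or \emph{reset} the plant to any $x(t+1)\in S$. A reset is \emph{forced} only after a learning step with $x^+(t)\notin S$. Increase $t$ and return to (1).
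\end{enumerate}
\end{algorithm}

Optional resets model repeated use of the controller from arbitrary states in $S$; both $\D$ and $j$ are retained. Since $W(x(t))$ is finite, \eqref{eq:RLI} implies $x^+(t)\in\X$. Hence only learning steps can violate the state constraints.

\begin{remark}[Sampling alone is not enough]
If all inputs in $\D$ vanish, then $F_\D$ does not depend on $u$. For $\beta=0$, the optimal input is then zero, and so is the input of every new sample. Started from $\D=\{0\}$, a controller without slack would never act on the plant.
\end{remark}

\section{Stability of kEDMD-MPC}\label{sec:stability}

\noindent For a margin $\delta>0$ and $x\in\X$, define the value function of the plant by
\[
V_N(x)=\inf\Big\{\sum\nolimits_{i=0}^{N-1}\ell(x_i,u_i):\ x_0=x,\ u_i\in\U,\ x_{i+1}=F(x_i,u_i)\in\X\ominus\B_\delta\Big\}.
\]

\begin{assumption}[Cost controllability up to level $c$]\label{a:cc}
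There are $\delta>0$ and a bounded sequence of numbers $B_N\ge1$ such that
\[
\min\{V_N(x),c\}\le B_N\ell^*(x)\qquad\text{for all }x\in\X,\ N\ge2 .
\]
\end{assumption}

For $c=\infty$, this is cost controllability on $\X$. If $V_N\le B_N\ell^*$ is known only on $\{\ell^*\le c_0\}$ for some $c_0>0$, the assumption holds for every finite $c$ with the constants $\max\{B_N,c/c_0\}$; cf.\ \cite{BGW14}. The fixed margin $\delta$ replaces the margins $i\varepsilon$, $i\in\N$, in \cite[Proposition~1]{BSSW25}, which cannot all be met in a bounded set. The suboptimality index of \cite{GPSW10}, which also appears in \cite[Theorem~3]{BSSW25}, can be written as
\begin{equation}\label{eq:alpha}
\alpha_N=1-(B_N-1)\frac{\pi_N}{1-\pi_N},\qquad \pi_N=\prod_{i=2}^N\Big(1-\frac1{B_i}\Big).
\end{equation}
Since $(B_N)$ is bounded, $\alpha_N\to1$ as $N\to\infty$.

\begin{definition}\label{def:sufficient}
A parameter tuple $(N,\varepsilon,\beta,\theta)$ is \emph{sufficient} if $\beta\ge\Gamma$, $N\varepsilon\le\delta$, $V_N<c$ on $S$, and
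\begin{equation}\label{eq:theta}
\Lambda^{N-1}\theta\le\min\bigg\{\frac{\varepsilon}{\bar z},\ \frac{\alpha_N-\alpha}{3}\sqrt{\frac{\ul}{N\|Q\|B_N^3}}\bigg\},
\qquad\text{where }\Lambda=\max\{1,(\Gamma+\beta)L\}.
\end{equation}
\end{definition}

The argument has three parts. Lemma~\ref{lem:quadratic} bounds $W$ for every tuple and every data set. Proposition~\ref{prop:decrease} shows that, for a sufficient tuple, a step is regular as soon as the power function is small at the \emph{single pair that is applied}. The model may be poor along the rest of the plan. Theorem~\ref{thm:count} then limits the number of the remaining steps. We write $\Lambda_0=\max\{1,\Gamma L\}$.

\begin{lemma}[Quadratic bound]\label{lem:quadratic}
Let Assumption~\ref{a:reg} hold and let $\bar N\ge2$. There is $b\ge\ul$ such that $W(x)\le b\|x\|^2$ whenever $W(x)<\infty$, for all data sets and all tuples with $N\le\bar N$.
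\end{lemma}

\begin{proof}
If $\|x\|\le\bar\delta\Lambda_0^{-\bar N}$, take $u_i=0$ and $y_{i+1}=F_\D(y_i,0)$. Lemma~\ref{lem:basic} gives $\|y_i\|\le\Lambda_0^i\|x\|\le\bar\delta$. Since $N\varepsilon\le\bar\delta$ and $\B_{2\bar\delta}\subseteq\X$, this plan is admissible. Its cost is at most $\bar N\|Q\|\Lambda_0^{2\bar N}\|x\|^2$. For the remaining $x$, use that every finite value of $W$ is at most $\bar N\max_{\X\times\U}\ell$.
\end{proof}

Given a data set and a tuple, let $\widehat V_{N'}(x)$ be the infimal cost of plans of length $N'$ from $x$ with $y_i\in\X\ominus\B_{N\varepsilon}$ for all $i\in[1:N']$. Then $W\le\widehat V_N$ on $\X$.

\begin{proposition}[Relaxed Lyapunov inequality]\label{prop:decrease}
Let Assumption~\ref{a:reg} hold, and fix a data set and a tuple. Suppose that numbers $B_2,\dots,B_N\ge1$ satisfy
\begin{equation}\label{eq:modelcc}
\min\{\widehat V_{N'},c\}\le B_{N'}\ell^*\quad\text{on }\X,\qquad N'\in[2:N],
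\end{equation}
and that \eqref{eq:theta} holds with $\alpha_N$ computed from these numbers. Let $W(x)<c$, let $u_0$ be the first input of an optimal plan, and put $z=(x,u_0)$. If $P_\D(z)\le\theta\|z\|$, then
\[
W(F(z))\le W(x)-\alpha\,\ell(z).
\]
\end{proposition}

\begin{proof}
Denote the optimal plan by $(y_i,u_i)$, and set $\ell_i=\ell(y_i,u_i)$ and $T=\sum_{i=1}^{N-1}\ell_i$. From $W(x)\le\min\{\widehat V_N(x),c\}\le B_N\ell_0$ we get
\begin{equation}\label{eq:tail}
T\le(B_N-1)\ell_0 .
\end{equation}

\emph{Step 1: moving the plan to the true successor.} By \eqref{eq:slack}, there are vectors $v_i$ with $\|v_i\|\le1$ such that $y_{i+1}=f_i(y_i)$, where
\[
f_i(y)=F_\D(y,u_i)+\beta P_\D(y,u_i)v_i .
\]
By Lemma~\ref{lem:basic}, each $f_i$ is $\Lambda$-Lipschitz. Define $\tilde y_1=F(z)$ and $\tilde y_{i+1}=f_i(\tilde y_i)$. Since $L\ge1$, we have $\|\tilde y_1-y_1\|\le(\Gamma+\beta)P_\D(z)\le\Lambda\theta\|z\|$. With \eqref{eq:theta}, it follows that
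\begin{equation}\label{eq:shift}
\|\tilde y_i-y_i\|\le\Lambda^{N-1}\theta\|z\|\le\varepsilon,\qquad i\in[1:N-1].
\end{equation}
In particular, $\tilde y_i\in\X\ominus\B_{(i-1)\varepsilon}$ for these $i$.

Put $\tilde\ell_i=\ell(\tilde y_i,u_i)$, $\widetilde T=\sum_{i=1}^{N-1}\tilde\ell_i$ and $\tau=\Lambda^{N-1}\theta\sqrt{N\|Q\|/\ul}$. By \eqref{eq:theta}, $3\tau B_N^{3/2}\le\alpha_N-\alpha$, so $\tau\le1$. The triangle inequality, \eqref{eq:shift} and $\ul\|z\|^2\le\ell_0$ give $\widetilde T^{1/2}\le T^{1/2}+\tau\ell_0^{1/2}$. Squaring and using \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:Ttilde}
\widetilde T\le T+3\tau B_N^{1/2}\ell_0 .
\end{equation}

\emph{Step 2: completing the plan.} Let $s\in[1:N-1]$. Follow $\tilde y_1,\dots,\tilde y_s$ and append any plan that is feasible for $\widehat V_{N-s+1}(\tilde y_s)$. The result is an admissible plan of length $N$ from $F(z)$. Hence $W(F(z))\le\sum_{i=1}^{s-1}\tilde\ell_i+\widehat V_{N-s+1}(\tilde y_s)$. By \eqref{eq:modelcc}, the number $\nu=\min\{W(F(z)),c\}$ is finite and satisfies
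\[
\nu\le\sum\nolimits_{i=1}^{s-1}\tilde\ell_i+B_{N-s+1}\tilde\ell_s .
\]
With $\nu_s=\nu-\sum_{i=1}^{s-1}\tilde\ell_i$, this gives $\nu_{s+1}=\nu_s-\tilde\ell_s\le(1-1/B_{N-s+1})\nu_s$. All factors are nonnegative, so $\nu-\widetilde T=\nu_N\le\pi_N\nu$.

Now use \eqref{eq:Ttilde} and $1-\pi_N\ge1/B_N$, and then \eqref{eq:tail} and \eqref{eq:alpha}:
\begin{align*}
\nu\le\frac{\widetilde T}{1-\pi_N}
&\le T+\frac{\pi_N}{1-\pi_N}\,T+3\tau B_N^{3/2}\ell_0\\
&\le T+(1-\alpha_N)\ell_0+(\alpha_N-\alpha)\ell_0=W(x)-\alpha\ell_0 .
\end{align*}
The right-hand side is smaller than $c$, so $\nu=W(F(z))$.
\end{proof}

We can now state the main result. It places no condition on the data.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:reg} and~\ref{a:cc} hold, and let the schedule contain a sufficient tuple, with index $J$. Then there are $M\ge1$ and $\rho\in(0,1)$ such that the following holds for every initial data set, every $x(0)\in S$ and every choice of resets.
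\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} is well defined, and $j\le J$ throughout. The total number of learning steps is at most
\[
D=J+C_*\theta_J^{-n/p}.
\]
The same bound applies to the new samples, to the violations of the state constraints, and to the forced resets.
\item If no reset occurs between the times $s\le t$, then
\[
\|z(t)\|\le M^{f+1}\rho^{\,t-s}\|x(s)\|,
\]
where $f\le D$ is the number of learning steps in $[s:t-1]$.
\item Let $\B_r\subseteq S$ with $0<r\le c_*\theta_J^2$, and put $D_0=J+(n+m)\log_2(4L/\theta_J)$. Suppose that $\|x(s)\|\le rM^{-D_0-1}$ and that no optional reset is made afterwards. Then, from time $s$ on, the state constraints hold, no reset is forced, and at most $D_0$ learning steps occur. In particular, the origin is locally exponentially stable, uniformly in the data.
\item If the steps $s,\dots,t$ are regular, use $j=J$, and are not separated by a reset, then $\sum_{i=s}^t\ell(z(i))\le V_{N_J}(x(s))/\alpha$.
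\end{enumerate}
If $\alpha<\alpha_N$, $V_N<c$ on $S$, and $0<N\varepsilon\le\min\{\delta,\bar\delta\}$, then the schedule $(N,\varepsilon,j,2^{-j})_{j\in\N_0}$ contains a sufficient tuple, whatever the value of $\Gamma$.
\end{theorem}

\begin{proof}
(i) Consider $j=J$ and any data set. Since $\beta_J\ge\Gamma$, Lemma~\ref{lem:basic} shows that every trajectory of the plant satisfies \eqref{eq:slack}. Together with $N_J\varepsilon_J\le\delta$, this gives $\widehat V_{N'}\le V_{N'}$ on $\X$. Hence \eqref{eq:modelcc} holds, and
\begin{equation}\label{eq:optimism}
W\le V_{N_J}\ \text{ on }\X,\qquad W<c\ \text{ on }S .
\end{equation}

We show by induction on $t$ that $j$ never exceeds $J$. If the previous step was regular and no reset followed, then $W(x(t))<c$ by \eqref{eq:RLI}, and Step~(1) does nothing. In every other case $x(t)\in S$, so by \eqref{eq:optimism} Step~(1) stops at $j=J$ at the latest. In Step~(3) with $j=J$, Proposition~\ref{prop:decrease} shows that a learning step has $P_\D(z(t))>\theta_J\|z(t)\|$. It therefore adds a sample and leaves $j$ unchanged.

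At most $J$ learning steps increase $j$. Each of the others adds a point $z\in\X\times\U$ with $P_\D(z)>\theta_j\|z\|\ge\theta_J\|z\|$. At that moment, $\D$ contains $0$ and all points added earlier. By the monotonicity in Lemma~\ref{lem:basic}, the added points satisfy \eqref{eq:informative} with $\theta=\theta_J$, and so does every subsequence of them. Theorem~\ref{thm:count} completes the proof of (i).

(ii) Take $b$ from Lemma~\ref{lem:quadratic} with $\bar N=\max_{j\le J}N_j$, and set
\[
\rho=\sqrt{1-\alpha\ul/b},\qquad M=\Lambda_0\rho^{-1}\sqrt{b/\ul}.
\]
In Step~(2) we always have $\ul\|z(t)\|^2\le\ell(z(t))\le W(x(t))\le b\|x(t)\|^2$. A regular step therefore satisfies $W(x^+(t))\le\rho^2W(x(t))$. If $f=0$, the same function $W$ is used at the times $s,\dots,t$, and hence $\|z(t)\|\le\sqrt{b/\ul}\,\rho^{t-s}\|x(s)\|$. Since $\|x^+(t)\|\le\Lambda_0\|z(t)\|$, this proves the case $f=0$ of
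\begin{equation}\label{eq:decay}
\|z(t)\|\le M^{f+1}\rho^{\,t-s}\|x(s)\|,\qquad \|x^+(t)\|\le M^{f+1}\rho^{\,t+1-s}\|x(s)\| .
\end{equation}
For general $f$, cut $[s:t]$ after each learning step in $[s:t-1]$ and apply this case to the $f+1$ pieces.

(iii) Let $t\ge s$, and suppose that $\|z(i)\|\le r$ and $\|x^+(i)\|\le r$ for all $i\in[s:t-1]$. Then no reset has been forced at these times. By the second bound of Theorem~\ref{thm:count} and the argument in (i), at most $D_0$ of them are learning steps. Now \eqref{eq:decay} gives $\|z(t)\|\le r$ and $\|x^+(t)\|\le r$. The claim follows by induction and (ii).

(iv) Sum \eqref{eq:RLI} over the steps and use \eqref{eq:optimism}.

For the last assertion, note that $j\ge\Gamma$ for large $j$ and that $((\Gamma+j)L)^{N-1}2^{-j}\to0$.
\end{proof}

If the plant cannot leave $\X$, no reset is needed. The controller can then also find the horizon by itself, and cost controllability becomes an exact condition.

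\begin{corollary}[One controller for all cost controllable plants]\label{cor:universal}
Let Assumption~\ref{a:reg} hold and let $F(\X\times\U)\subset\operatorname{int}\X$. Run Algorithm~\ref{alg} without resets, with $\D=\{0\}$, $S=\X$, $c=\infty$, $\alpha=1/2$ and
\[
(N_j,\varepsilon_j,\beta_j,\theta_j)=\big(j+2,\ \bar\delta(j+2)^{-2},\ j,\ 2^{-j^2}\big).
\]
Then the following statements are equivalent.
\begin{enumerate}[(a)]
\item There is $B\ge1$ such that, from every $x\in\X$, some input sequence in $\U$ gives the plant an infinite-horizon cost of at most $B\ell^*(x)$.
\item The algorithm is well defined, and there are $C\ge1$ and $\rho\in(0,1)$ with $\|z(t)\|\le C\rho^t\|x(0)\|$ for all $x(0)\in\X$ and $t\in\N_0$.
\end{enumerate}
In this case, the number of stored samples is bounded independently of $x(0)$.
\end{corollary}

\begin{proof}
By compactness, $F(\X\times\U)\subseteq\X\ominus\B_\delta$ for some $\delta>0$. So (a) implies Assumption~\ref{a:cc} with $B_N=B$. For large $j$, we have $\beta_j\ge\Gamma$, $N_j\varepsilon_j\le\delta$ and $\alpha_{N_j}\ge3/4$. The right-hand side of \eqref{eq:theta} is then at least a constant multiple of $j^{-2}$. The left-hand side is $((\Gamma+j)L)^{j+1}2^{-j^2}$, which decays faster. Hence Theorem~\ref{thm:main} applies. No reset is forced because $S=\X$, so (b) and the bound on the samples follow. Conversely, under (b), the closed-loop inputs have the property required in (a).
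\end{proof}

At the other extreme, rich offline data make both modifications of the controller unnecessary. By Remark~\ref{rem:cluster}, the next result covers the regime of small fill distance studied in \cite{BSSW25}. Its stability statement is a state-constrained counterpart of results in \cite{SWSBM25,MWPNG26}. The added information is the number of samples.

\begin{corollary}[Offline data]\label{cor:offline}
Let Assumptions~\ref{a:reg} and~\ref{a:cc} hold. Let the schedule start with $\beta_0=0$, a horizon $N$ with $\alpha_N>\alpha$, and a tightening $\varepsilon<\delta/N$. Let $S=\{x\in\X:V_N(x)\le c'\}$ with $0<c'<c$. Then there is $\theta\in(0,1]$ such that every data set with
\begin{equation}\label{eq:dense}
P_\D(z)\le\theta\|z\|\qquad\text{for all }z\in\X\times\U
\end{equation}
has the following properties. Algorithm~\ref{alg} never changes $j$ or $\D$. The set $\{W<c\}$ contains $S$ and is forward invariant, and the origin is exponentially stable on it. Moreover, for every $\theta\in(0,1]$, condition \eqref{eq:dense} can be met with at most $C_*\theta^{-n/p}$ samples at locations that do not depend on the plant.
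\end{corollary}

\begin{proof}
Choose $\kappa>1$ such that $\kappa c'<c$ and such that the index \eqref{eq:alpha} of the numbers $\kappa B_i$ still exceeds $\alpha$. Let $N'\in[2:N]$ and $V_{N'}(x)<\infty$, and let $z_i=(x_i,u_i)$ be an optimal trajectory of the plant, which exists by compactness. Set $y_0=x$ and $y_{i+1}=F_\D(y_i,u_i)$. Lemma~\ref{lem:basic} and \eqref{eq:dense} give
\[
\|y_{i+1}-x_{i+1}\|\le\Lambda_0\|y_i-x_i\|+\Gamma\theta\|z_i\|.
\]
Hence $\|y_i-x_i\|\le N\Lambda_0^N\Gamma\theta\min\{\bar z,(V_{N'}(x)/\ul)^{1/2}\}$ for $i\le N'$. If $\theta$ is small, independently of $x$ and $\D$, this deviation is at most $\delta-N\varepsilon$, and the plan costs at most $\kappa V_{N'}(x)$. Thus $\widehat V_{N'}\le\kappa V_{N'}$. It follows that $W<c$ on $S$ and that \eqref{eq:modelcc} holds with the numbers $\kappa B_{N'}$.

Decrease $\theta$ until \eqref{eq:theta} holds for these numbers. Since $W$ does not depend on the sampling threshold, Proposition~\ref{prop:decrease} shows that every step from $\{W<c\}$ is regular. On this set $\ell^*\le W\le\kappa B_N\ell^*$, which gives exponential stability.

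Finally, start from $\D=\{0\}$ and add a point that violates \eqref{eq:dense} as long as one exists. By Theorem~\ref{thm:count}, this stops after at most $C_*\theta^{-n/p}$ additions.
\end{proof}

\section{A worst-case example}\label{sec:lower}

\noindent We show that the constraint violations permitted by Theorem~\ref{thm:main} cannot be avoided, and that the exponent $n/p$ cannot be lowered. Let $m=n$, let $e$ be the first unit vector, and set
\[
\X=\B_6,\quad \U=\B_1,\quad Q=R=I,\quad S=\B_1\cup\{-3e\},\quad c=63,\quad B_N\equiv63 .
\]
Let $\mathcal F_\delta(\Gamma_0)$ be the class of plants that satisfy Assumption~\ref{a:reg} with $\Gamma\le\Gamma_0$, Assumption~\ref{a:cc} with these constants and margin $\delta$, and $V_N<c$ on $S$ for all $N$. A \emph{controller} is any rule that chooses its actions from past observations and an independent random seed.

\begin{theorem}[Optimal order]\label{thm:lower}
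There are $\Gamma_0,C>0$, depending only on $n$ and $\kk$, such that the following holds for all $\delta\in(0,2^{-p}]$.
\begin{enumerate}[(i)]
\item With $\D=\{0\}$ and a suitable constant schedule, Algorithm~\ref{alg} violates the state constraints at most $C\delta^{-n/p}$ times on every plant in $\mathcal F_\delta(\Gamma_0)$.
\item Let $q=\lfloor4^{-n-1}\delta^{-n/p}\rfloor$. Consider any controller that may first sample the plant at $q$ state-input pairs of its choice. It is then started at $-3e$ and reset to $-3e$ after each violation. On some plant in $\mathcal F_\delta(\Gamma_0)$, it violates the state constraints at least $q$ times with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii). Let $\chi,\zeta$ be smooth functions with $\chi=1$ on $\B_1$, $\operatorname{supp}\chi\subseteq\B_2$, $\zeta(0)=1$ and $\operatorname{supp}\zeta\subseteq\B_1$. Put $r=\delta^{1/p}\le1/2$. Let $\mathcal A\subset\B_{1/2}(3e)$ be a maximal set with pairwise distances greater than $2r$. The balls $\B_r(a)$, $a\in\mathcal A$, are disjoint subsets of $\B_1(3e)$. The balls $\B_{2r}(a)$ cover $\B_{1/2}(3e)$, so $|\mathcal A|\ge(4r)^{-n}\ge4q$. Define
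\begin{align*}
F_*(x,u)&=\chi(x+3e)(3e+u)+\chi(x-3e)(6+\delta)e,\\
F_a(x,u)&=F_*(x,u)-2\delta\,\zeta\big((x-a)/r\big)e,\qquad a\in\mathcal A .
\end{align*}
By scaling, $\|\delta\zeta((\cdot-a)/r)\|_{H^\sigma}\le\delta r^{-p}\|\zeta\|_{H^\sigma}=\|\zeta\|_{H^\sigma}$. Hence all $F_a$ satisfy $\Gamma\le\Gamma_0$ with $\Gamma_0$ independent of $a$ and $\delta$.

On $\B_1\times\U$ we have $F_a=0$, so $V_N=\ell^*$ on $\B_1$. Outside $\B_1$ we have $c\le63\ell^*$. This verifies Assumption~\ref{a:cc}. The inputs $a-3e,0,0,\dots$ generate the trajectory
\[
-3e,\quad a,\quad (6-\delta)e,\quad 0,\quad 0,\ \dots
\]
It stays in $\X\ominus\B_\delta$ and costs at most $9+1+16+36<63$. Thus $F_a\in\mathcal F_\delta(\Gamma_0)$.

Fix the random seed and run the controller on $F_*$. Whatever the inputs, each run moves from $-3e$ to a point of $\B_1(3e)$ and then to $(6+\delta)e\notin\X$. The $q$ initial samples and the first $q$ runs evaluate the plant in at most $2q$ of the balls $\B_r(a)$. For every other $a$, the plant $F_a$ produces the same history as $F_*$, including $q$ violations. For each seed, this applies to at least half of the elements of $\mathcal A$. Averaging over the seed yields an $a$ for which it applies with probability at least $1/2$.

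For (i), take $\alpha=1/2$ and fix $N$ with $\alpha_N>1/2$. Set $\bar\delta=3$, $\varepsilon=\delta/N$ and $\beta=\Gamma_0$. Then \eqref{eq:theta} holds on the whole class with $\theta=c_1\delta$, where $c_1\in(0,1]$ does not depend on $\delta$. Apply Theorem~\ref{thm:main}(i) with $J=0$.
\end{proof}

\section{Conclusions}

\noindent For noise-free, cost controllable plants of Sobolev regularity, kEDMD-MPC needs neither a small fill distance nor exciting inputs once it plans with a slack and samples in closed loop. The horizon condition is the nominal one. The price is a bounded number of learning steps, which may violate the state constraints unless the run starts near the origin or $\X$ is invariant. For the class of Section~\ref{sec:lower}, this number has optimal order in the constraint margin. We do not claim that the overshoot factor $M^{D+1}$ is sharp, and measurement noise and inexact optimization are not covered.

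\end{document}
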